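# Weighted-Graph-Based Change Point Detection Beyond Negative Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted-graph scan statistics are built from three numbers: the sums of distances before, after and across a candidate change point. Their theory assumes that the distance has negative type. We ask what this assumption is needed for, and find different answers for detection and localization. Call a change visible if it alters the mean distance to points in the support of the data. For every bounded distance, a two-sided scan detects all visible changes, even those under which all expected edge weights are equal. In contrast, some scan with a quasi-convex score localizes all visible changes if and only if every distance matrix has at most one positive eigenvalue. Equivalently, the mean distance between two distributions must dominate the *geometric* mean of the mean distances within them, whereas negative type asks for the arithmetic mean. Under this condition, one degree-corrected scan attains the minimax localization rate and recovers multiple change points with bounded error. Every metric satisfying the condition is within a factor $5/4$ of negative type, and this constant is sharp.

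## 1 Introduction

A change point analysis has two stages: deciding whether the distribution of a sequence has changed, and estimating where. For networks, shapes and other non-Euclidean data, both stages often rest on pairwise distances alone.

Existing methods use these distances through energy statistics (Matteson and James, 2014), kernels (Garreau and Arlot, 2018) or sparse graphs (Chu and Chen, 2019). Nie and Nicolae (2021) unify these approaches on the complete graph with distances as edge weights. They split the total weight into three sums, and combine the sums into a location statistic $S_1$, a scale statistic $S_2$ and a joint statistic $S_3$. Song and Chen (2022) build a generalized kernel scan from the same sums.

The guarantees of Nie and Nicolae all assume a distance of negative type. Its strong form (Lyons, 2013) remains the standard identification condition for such statistics; see Zhang, Zhu and Shao (2026) and the survey of Song (2026). The assumption is natural for $S_1$, since it says that the population version of $S_1$ is nonnegative. But $S_1$ is only one function of the three sums. This raises a question that appears not to have been asked: *for which distances can some statistic of the three sums detect, or localize, every change that the mean distances reflect?*

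We answer both parts. Detection needs no geometric assumption (Theorem 4.1). Localization is possible exactly for distances of *Lorentz type*, a class strictly larger than negative type (Theorem 4.4). Inside this class, one explicit statistic is rate optimal (Theorem 4.2). Outside it, every quasi-convex score fails, however it is weighted or standardized (Theorem 4.3). For metrics, we determine exactly how far the new class extends beyond negative type (Theorem 4.5).

Section 2 sets up the problem, Section 3 defines the statistics and relates them to earlier work, Section 4 states the results, and Section 5 concludes. Proofs are in the Appendix.

## 2 Preliminary Setups

### 2.1 Problem Setting

We observe independent $y_1,\dots,y_n$ in a separable metric space $\mathcal X$. The *distance* $d$ is a continuous symmetric function with $0\le d\le M$, and $d(x,y)=0$ exactly when $x=y$. It need not satisfy the triangle inequality.

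**At most one change point (AMOC).** Under $H_0$ the observations are identically distributed. Under $H_A$ they follow $F_0$ up to time $\tau^*=\lceil n\rho^*\rceil$ and $F_1\ne F_0$ afterwards, where $0<\rho_0<\rho^*<\rho_1<1$. Scans run from $n_0=\lceil n\rho_0\rceil$ to $n_1=\lceil n\rho_1\rceil$. We put $\gamma=\min(\rho_0,1-\rho_1)/2$ and assume $n\ge4/\gamma$, so that $\gamma n\le n_0\le n_1\le(1-\gamma)n$.

**Multiple change points.** For fixed $0=\rho_0^*<\dots<\rho_{K+1}^*=1$ and $\tau_k^*=\lceil n\rho_k^*\rceil$, the observations with index in $(\tau_k^*,\tau_{k+1}^*]$ follow $F_k$. The number $K$ is unknown.

### 2.2 Weighted-Graph-Based Methods

The three sums are
$$d_{A(t)}=\sum_{i\le t<j}d(y_i,y_j),\qquad d_{B_1(t)}=\sum_{i,j\le t}d(y_i,y_j),\qquad d_{B_2(t)}=\sum_{i,j>t}d(y_i,y_j).$$
The statistic $S_1$ maximizes $t(n-t)/n$ times an unbiased version of
$$\widetilde T_1(t)=\frac{d_{A(t)}}{t(n-t)}-\frac{d_{B_1(t)}}{2t^2}-\frac{d_{B_2(t)}}{2(n-t)^2}.$$
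The statistic $S_2$ scans the absolute difference of the two within-phase averages, and $S_3$ scans a weighted sum of the squares of both contrasts. We consider a much larger family. Let $\widehat F$ be the empirical distribution of the whole sample.

**Definition 2.1.** A *convex scan* estimates $\tau^*$ by the smallest maximizer $\hat\tau$, over $n_0\le t\le n_1$, of
$$\Psi_{n,t,\widehat F}\big(d_{A(t)},d_{B_1(t)},d_{B_2(t)}\big),$$
where each $\Psi_{n,t,\widehat F}:\mathbb R^3\to\mathbb R$ is quasi-convex, that is, has convex sublevel sets.

The dependence on $n$, $t$ and $\widehat F$ is arbitrary. The family thus contains every linear combination of the sums standardized by its permutation moments. It also contains $S_1,S_2,S_3$, their higher order corrections, and the scan of Song and Chen (2022) with kernel $M-d$.

### 2.3 Notations

For finite signed measures $\mu,\nu$, write
$$D(\mu,\nu)=\iint d(x,y)\,\mu(dx)\,\nu(dy),\qquad D_\mu=D(\mu,\mu),\qquad U_\mu(x)=D(\delta_x,\mu).$$
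Then $d$ has *negative type* if $D_\nu\le0$ for all finitely supported $\nu$ of total mass zero.

**Definition 2.2.** The distance $d$ has *Lorentz type* if every finite matrix $(d(x_i,x_j))_{i,j}$ has at most one positive eigenvalue, counted with multiplicity.

**Definition 2.3.** A change from $F_0$ to $F_1$ is *visible* if $U_{F_0}\ne U_{F_1}$ on a set of positive $(F_0+F_1)$-measure. It is *balanced* if $D_{F_0}=D(F_0,F_1)=D_{F_1}$.

Under a balanced change, all edges have the same expected weight. If $d$ has negative type, then $d(x,y)=\|\phi(x)-\phi(y)\|^2$ for a Hilbert space valued map $\phi$. In that case $U_{F_k}(x)=\|\phi(x)-\mu_k\|^2+v_k$, where $\mu_k$ and $v_k$ are the mean and total variance of $\phi$ under $F_k$. The visible changes are then exactly those studied by Nie and Nicolae: $\mu_0\ne\mu_1$ or $v_0\ne v_1$.

In the AMOC setting we put $s=\tau^*/n$, $m=sF_0+(1-s)F_1$, $\nu=F_0-F_1$, and
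$$\theta=-\tfrac12D_\nu,\qquad \beta=D(m,\nu),\qquad \Gamma^2=\int U_\nu^2\,dm,\qquad \Delta^2=\theta+\frac{\beta^2}{D_m}.$$
Finally, $\widehat F_J$ is the empirical distribution of the observations indexed by an interval $J$.

## 3 Proposed Statistics

### 3.1 At Most One Change Point

Let $\bar d_i=n^{-1}\sum_jd(y_i,y_j)$ be the normalized degree of node $i$, and let $\bar d=n^{-1}\sum_i\bar d_i$. The average degrees of the two phases differ by
$$L(t)=\frac{d_{B_1(t)}+d_{A(t)}}{nt}-\frac{d_{B_2(t)}+d_{A(t)}}{n(n-t)}.$$
With the convention $0/0=0$, define
$$S_4=\max_{n_0\le t\le n_1}\frac{t(n-t)}n\left\{|\widetilde T_1(t)|+\frac{L(t)^2}{\bar d}\right\},\qquad S_5=\max_{n_0\le t\le n_1}\frac{t(n-t)}n\left\{\widetilde T_1(t)+\frac{L(t)^2}{\bar d}\right\}.$$
We use $S_4$ to detect and $S_5$ to localize. Both are convex scans and cost $O(n^2)$ operations.

**An Illustrating Example.** Take two adjacent "spine" vertices, and join each of them to $N$ mutually nonadjacent "page" vertices. Let $d$ be the path metric of this book graph. Its distance matrix has eigenvalue $-1$ once and $-2$ with multiplicity $N-1$. The other two eigenvalues are those of
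$$\begin{pmatrix}1&N\\2&2N-2\end{pmatrix},$$
whose determinant is $-2$. Hence $d$ has Lorentz type. If $F_0$ is uniform on the spine and $F_1$ is uniform on the pages, then
$$D_{F_0}=\tfrac12,\qquad D(F_0,F_1)=1,\qquad D_{F_1}=2-\tfrac2N,\qquad \theta=\tfrac1N-\tfrac14. \tag{1}$$
For $N\ge5$ we have $\theta<0$, and the population curve of $S_1$ is *smallest* at the true change point. The degree term repairs this: for $N=8$ and $s=1/2$, we get $\theta=-1/8$ but $\Delta^2=33/136$.

Further examples come from Sylvester's law of inertia. If $d_0$ has negative type and $f>0$, then $f(x)f(y)d_0(x,y)$ has Lorentz type. One instance is $(x-y)^2/(xy)$, the symmetrized Kullback–Leibler divergence between exponential distributions. It does not have negative type, since its square root violates the triangle inequality.

### 3.2 Multiple Change Points

The score in $S_5$ is $\widetilde T_1$ computed from the *degree-corrected weights*
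$$\hat d_{ij}=d(y_i,y_j)+(\bar d_i-\bar d_j)^2/\bar d .$$
We compute these weights once, from the full sample. For $l<t<r$, let $R^{l,r}(t)$ be $(t-l)(r-t)/(r-l)$ times the contrast $\widetilde T_1$ between $(l,t]$ and $(t,r]$ under the weights $\hat d_{ij}$.

**Algorithm 1.** Given a threshold $b_n$, call $\mathrm{BS}(0,n)$, where $\mathrm{BS}(l,r)$ is as follows.

1. If $r-l<2$ or $\max_{l<t<r}R^{l,r}(t)\le b_n$, stop.
2. Otherwise record the smallest maximizer $t$, and call $\mathrm{BS}(l,t)$ and $\mathrm{BS}(t,r)$.

### 3.3 Connections to Other Methods

Biswas and Ghosh (2014) compare all three mean distances in the Euclidean two-sample problem. Lyons (2013) shows that, for a metric of negative type, the energy distance separates distributions exactly when $F\mapsto U_F$ is injective. Corollary 4.1 is the counterpart for all three mean distances, with no prior assumption on the type.

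The signature condition itself is classical. Negative type implies it, and the converse is known to fail (Deza and Laurent, 1997; see also Kroshnin, Ma and Stepanov, 2025). Its link with the reverse Cauchy–Schwarz inequality is also standard (Brändén and Huh, 2020). What is new here is that it is necessary and sufficient for localization, together with the sharp bound $5/4$.

The degree correction has two precedents. With $L^2/(2\bar d)$ in place of $L^2/\bar d$, the score in $S_5$ would be a negative multiple of the modularity (Newman, 2006) of the split at $t$. The coefficient we use reverses the sign of the one exceptional direction of $D$, as in the usual passage from a Krein space to a Hilbert space (Ong et al., 2004). Our analysis of binary segmentation quantifies a convexity property of CUSUM statistics that goes back to Venkatraman (1992); see Rice and Zhang (2019) for Hilbert space valued data.

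## 4 Asymptotics

### 4.1 At Most One Change Point

#### 4.1.1 Significance Level and Power

Let $S_4^\pi$ be the value of $S_4$ after a uniformly random permutation $\pi$ of the data. We reject when $\mathbb P_\pi(S_4^\pi\ge S_4)\le\alpha$, for a fixed $\alpha\in(0,1)$. By exchangeability, this test has level $\alpha$.

**Theorem 4.1 (Detection).** *Let $d$ be any distance as in Section 2.1.*

*(a) For every sample, $\mathbb E_\pi S_4^\pi\le CM$, where $C$ depends only on $\gamma$.*

*(b) Let $F_0,F_1$ depend on $n$. If $n(|\theta|+\Gamma^2)\to\infty$, the power tends to one. In particular, every fixed visible change is detected.*

**Remark 4.1.** Part (b) includes visible balanced changes, for which the population score is identically zero. The test detects these because $\widetilde T_1(\tau^*)$ fluctuates on the scale $n^{-1/2}$, while its permutation distribution has scale $n^{-1}$. Song (2026, Section 2.2) notes a similar possibility for coordinatewise statistics.

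#### 4.1.2 Minimax Localization Rate

**Theorem 4.2 (Localization).** *Let $d$ have Lorentz type. Then $\Delta^2\ge0$, with strict inequality exactly when the change is visible. The estimator $\hat\tau$ based on $S_5$ satisfies*
$$\mathbb P\big(|\hat\tau-\tau^*|\ge r\big)\le8\exp\big(-c\,r\Delta^2/M\big),\qquad r=1,2,\dots,$$
*where $c>0$ depends only on $\gamma$.*

**Remark 4.2.** The order $M/\Delta^2$ is minimax when $M=\sup d$. Choose $x,y$ with $d(x,y)\ge M/2$. Let $F_0,F_1$ put mass $1/2\pm\epsilon$ on $x$ and the rest on $y$, where $\epsilon\le1/4$. Then $\Delta^2\ge2M\epsilon^2$. Moving the change point by order $\epsilon^{-2}$ positions costs a bounded Kullback–Leibler divergence, so Le Cam's two-point bound applies.

**Remark 4.3.** Under negative type, $\theta=\|\mu_0-\mu_1\|^2$ and $\beta=v_0-v_1+(1-2s)\theta$. Therefore
$$\min\{\Delta^2,\ \theta+\Gamma^2/M\}\ \ge\ \max\{\|\mu_0-\mu_1\|^2,\ (v_0-v_1)^2/(2M)\}.$$
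So location and scale changes are handled together at the scale $n^{-1/2}$, whereas the power guarantee of Nie and Nicolae for $S_3$ needs location changes larger than $n^{-1/4}$. Theorem 4.2 also avoids the term of order $\|\mu_0-\mu_1\|^{-4}$ in their localization bound for $S_1$, and the assumption $\mu_0=\mu_1$ in their bound for $S_2$.

#### 4.1.3 Which Distances Allow Localization

**Theorem 4.3 (Impossibility).** *Suppose $d$ does not have Lorentz type, and fix $\rho_0<r_1<r_2<\rho_1$. There are constants $\epsilon_0,c>0$ and two alternatives $\mathbb P_1,\mathbb P_2$ with the following properties. Under $\mathbb P_j$, a visible change between two fixed, finitely supported distributions occurs at $\rho^*=r_j$. For all large $n$, every convex scan satisfies*
$$\mathbb P_1\big(|\hat\tau/n-r_1|>\epsilon_0\big)+\mathbb P_2\big(|\hat\tau/n-r_2|>\epsilon_0\big)\ge c .$$

The scan may be designed with full knowledge of both alternatives. A flat population score would not be enough to prove this, because Theorem 4.1 shows that the fluctuations of the three sums carry information. We arrive at the main result.

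**Theorem 4.4 (Characterization).** *The following are equivalent.*

*(a) The distance $d$ has Lorentz type.*

*(b) $D(F,G)\ge\sqrt{D_FD_G}$ for all probability measures $F,G$.*

*(c) For some, and then every, $o\in\mathcal X$, the inverted distance $d(x,y)/\{d(x,o)d(y,o)\}$ has negative type on $\mathcal X\setminus\{o\}$.*

*(d) No visible change is balanced.*

*(e) Some convex scan satisfies $\hat\tau/n\to\rho^*$ in probability for every fixed visible change and every $\rho^*\in(\rho_0,\rho_1)$.*

*(f) The scan $S_5$ satisfies $\hat\tau-\tau^*=O_p(1)$ for every such change.*

**Corollary 4.1.** *The equalities $D_F=D(F,G)=D_G$ force $F=G$ if and only if $d$ has Lorentz type and $F\mapsto U_F$ is injective on probability measures.*

For metrics, the gain over negative type can be measured exactly. In the next theorem only, $d$ may be unbounded.

**Theorem 4.5 (Metrics).** *Let $d$ be a metric of Lorentz type with diameter $R\in(0,\infty]$. There is a symmetric function $\tilde d$ of negative type such that*
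$$d\le\tilde d\le d\,\big(1+\min\{1/4,\ d/R\}\big).$$
*In particular, $d\le\tilde d\le\frac54d$, and an unbounded metric of Lorentz type has negative type. The constant $5/4$ cannot be lowered.*

**Remark 4.4.** For $k\ge3$ and $2<p\le\infty$, the $\ell_p$ metric on $\mathbb R^k$ does not have negative type (Dor, 1976). By Theorem 4.5 and scaling, it does not have Lorentz type on any ball. For such data, all visible changes can be detected, but no convex scan localizes all of them.

### 4.2 Multiple Change Points

**Theorem 4.6.** *Let $d$ have Lorentz type. Let $F_0,\dots,F_K$ be fixed, with every change visible. If $b_n/\log n\to\infty$ and $b_n/n\to0$, the ordered output $\hat\tau_1<\dots<\hat\tau_{\hat K}$ of Algorithm 1 satisfies*
$$\mathbb P(\hat K=K)\to1,\qquad \max_k|\hat\tau_k-\tau_k^*|=O_p(1).$$

Location and scale changes may be mixed in one sequence. The corresponding result of Nie and Nicolae assumes negative type, treats the two kinds separately, and gives error $o_p(n)$.

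## 5 Discussion and Conclusion

For weighted-graph scans, negative type is unnecessary for detection, and for localization its exact replacement is Lorentz type. There is also no need to search over weights for the sake of consistency: if any convex scan localizes all visible changes, then $S_5$ does, at the optimal rate.

Theorem 4.3 concerns scans of the three sums. It does not restrict methods that use more of the distance matrix, such as the distance profiles of Dubey and Zheng (2023). Our statistical results assume bounded distances and independent observations, and we have not studied finite-sample performance numerically.

## A Technical Proofs

### A.1 Additional Notations

Let $F^i$ be the law of $y_i$, and put $e_i=\delta_{y_i}-F^i$. A bar with subscript $J$ denotes an average over the interval $J$. We write $\tau=\tau^*$ and $\hat\nu_t=\widehat F_{(0,t]}-\widehat F_{(t,n]}$, so that
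$$\widetilde T_1(t)=-\tfrac12D(\hat\nu_t,\hat\nu_t),\qquad L(t)=D(\widehat F,\hat\nu_t),\qquad \bar d=D_{\widehat F}. \tag{2}$$
On a finite subset of $\mathcal X$, we identify measures with vectors and $D$ with the distance matrix. The all-ones vector is $\mathbf 1$.

### A.2 Some Useful Results

**Lemma A.1.** *Let $z_i$ be independent centered elements of a separable Hilbert space, with $\|z_i\|\le a$ and $\mathbb E\|z_i\|^2\le v$. For $x>0$ and integers $q\ge1$,*
$$\mathbb P\Big(\sup_{k\ge q}\|\bar z_{(0,k]}\|>x\Big)\le4\exp\Big(-\frac{qx^2}{4v+ax}\Big).$$

*Proof.* The Bernstein form of Theorem 3.4 of Pinelis (1994) states that
$$\mathbb P\Big(\max_{k\le N}\Big\|\sum_{i\le k}z_i\Big\|\ge u\Big)\le2\exp\Big(-\frac{u^2}{2Nv+2au/3}\Big).$$
Apply it with $N=2^{j+1}q$ and $u=2^jqx$, and sum over $j\ge0$. With $X=qx^2/(4v+ax)$, this gives the bound $2\sum_je^{-2^jX}$, which is at most $4e^{-X}$ when $X\ge1$. For $X<1$ the claim is trivial. ∎

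**Lemma A.2.** *Let $d$ have Lorentz type, and let $m$ be any probability measure with $D_m>0$.*

*(i) $D(m,\nu)^2\ge D_mD_\nu$ for every finite signed measure $\nu$.*

*(ii) The form $\langle\mu,\nu\rangle_m=D(m,\mu)D(m,\nu)/D_m-D(\mu,\nu)/2$ is positive semidefinite, and $|D(\mu,\nu)|\le2\|\mu\|_m\|\nu\|_m$.*

*(iii) If a probability measure $m'$ satisfies $\|m'-m\|_m\le\sqrt{D_m}/20$, then $D_{m'}>0$, and the seminorms $\|\cdot\|_m$ and $\|\cdot\|_{m'}$ agree within a factor $3$.*

*Proof.* (i) For finitely supported measures, a failure would make $D$ positive definite on the plane spanned by $m$ and $\nu$. In general, write $\nu$ as a linear combination of two probability measures, and replace each probability measure by the empirical measure of a large sample from it. Since $d$ is bounded, all values of $D$ converge in probability.

(ii) Write $\nu=a_\nu m+\nu'$ with $D(m,\nu')=0$, and likewise for $\mu$. Then
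$$D(\mu,\nu)=a_\mu a_\nu D_m+D(\mu',\nu'),\qquad 2\langle\mu,\nu\rangle_m=a_\mu a_\nu D_m-D(\mu',\nu').$$
By (i), $-D$ is positive semidefinite on the primed components. Both claims follow, the second by Cauchy–Schwarz.

(iii) Since $\|m\|_m^2=D_m/2$, part (ii) gives $|D(m,m'-m)|\le D_m/10$ and $|D_{m'-m}|\le D_m/200$. Hence $D_{m'}\ge3D_m/4$ and $D(m,m')^2\le2D_mD_{m'}$. The latter inequality gives $\|m'\|_m^2\le2D_{m'}$ and $\|m\|_{m'}^2\le2D_m$. By (ii) again,
$$\|\nu\|_{m'}^2\le\big(4\|m'\|_m^2/D_{m'}+1\big)\|\nu\|_m^2\le9\|\nu\|_m^2,$$
and the same holds with $m$ and $m'$ exchanged. ∎

Let $\mathcal H_m$ be the Hilbert space obtained from $\langle\cdot,\cdot\rangle_m$. We have
$$\|\delta_x\|_m=U_m(x)/\sqrt{D_m},\qquad \|\delta_x-\delta_y\|_m^2=d(x,y)+\{U_m(x)-U_m(y)\}^2/D_m .$$
So $x\mapsto\delta_x$ is bounded and continuous, and has separable range. Taking inner products with measures shows that its Bochner integral under $F$ is $F$. Thus the $e_i$ are independent centered elements of a separable Hilbert space. By (2), the score in $S_5$ equals $t(n-t)n^{-1}\|\hat\nu_t\|_{\widehat F}^2$.

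**Lemma A.3.** *Let $z_1,\dots,z_\ell$ lie in a seminormed space. Put $C_t=\sum_{i\le t}z_i-t\bar z_{(0,\ell]}$ and $\omega(t)=\sqrt{t(\ell-t)/\ell}$. For integers $0\le a<t<b\le\ell$,*
$$C_t=\frac{b-t}{b-a}C_a+\frac{t-a}{b-a}C_b+\frac{(t-a)(b-t)}{b-a}\big(\bar z_{(a,t]}-\bar z_{(t,b]}\big). \tag{3}$$
*If $\|C_t\|=V\omega(t)$, $\|C_a\|\le V\omega(a)$ and $\|C_b\|\le V\omega(b)$, then*
$$\|\bar z_{(a,t]}-\bar z_{(t,b]}\|\ge V(b-a)\ell^{-3/2}. \tag{4}$$

*Proof.* Identity (3) follows by expanding the sums. The graph of $\sqrt\ell\,\omega$ is a semicircle of radius $\ell/2$, so $\omega''\le-2\ell^{-3/2}$. Thus $\omega(t)$ exceeds its chord over $[a,b]$ by at least $\ell^{-3/2}(t-a)(b-t)$. Now apply the triangle inequality in (3). ∎

**Lemma A.4.** *Suppose the distance matrix $D$ of a finite set has at least two positive eigenvalues. Then there are a strictly positive probability vector $m$ and a vector $\nu$ such that*
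$$\mathbf 1^\top\nu=\nu^\top D\nu=m^\top D\nu=0,$$
*and $\mathbf 1$, $D\nu$, $Dm$ are linearly independent.*

*Proof.* Call a vector *mixed* if it has both a positive and a negative entry. Fix $x\ne y$ and put $u=\delta_x-\delta_y$. Then $\mathbf 1^\top u=0$, $u^\top Du<0$, and $Du$ is mixed with $(Du)_x\ne0$.

A plane on which $D$ is positive definite contains some $w\ne0$ with $(Dw)_x=0$. Since $d(x,x)=0$, adding a multiple of $\delta_x$ changes neither $(Dw)_x$ nor $w^\top Dw$. We may therefore assume $\mathbf 1^\top w=0$. As $Dw\ne0$, adding a small multiple of $u$ with a suitable sign makes $Dw$ mixed, and keeps $w^\top Dw>0$.

The form $D$ is indefinite on the plane spanned by $u$ and $w$. This plane therefore has a basis $\nu_1,\nu_2$ with $\nu_i^\top D\nu_i=0$. Suppose neither $D\nu_i$ is mixed, and choose signs so that both are entrywise nonnegative. The quadratic form at $a\nu_1+b\nu_2$ equals $2ab\,\nu_1^\top D\nu_2$. It has opposite signs at $u$ and $w$, so one of these two vectors has $ab>0$. The image of that vector under $D$ is not mixed, which is a contradiction. Take $\nu$ to be a basis vector for which $D\nu$ is mixed. In particular, $\mathbf 1$ and $D\nu$ are independent.

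The hyperplane $(D\nu)^\perp$ meets the open positive orthant, so it is spanned by the strictly positive probability vectors in it. If $Dm\in\operatorname{span}(\mathbf 1,D\nu)$ for all of these, then $D$ has rank at most $3$. However, a $3\times3$ principal submatrix of $D$ has zero trace and positive determinant, and hence two negative eigenvalues. By interlacing, $D$ has at least two negative eigenvalues, so its rank is at least $4$. A suitable $m$ therefore exists. ∎

### A.3 Proof of Theorem 4.1

**(a)** We may assume $\bar d>0$. Put $h_{ij}=D(\delta_{y_{\pi(i)}}-\widehat F,\ \delta_{y_{\pi(j)}}-\widehat F)$, and define
$$H_t=\frac1{t(t-1)}\sum_{i,j\le t,\ i\ne j}h_{ij},\qquad G_t=\frac1t\sum_{i\le t}(\bar d_{\pi(i)}-\bar d).$$
Since $|h_{ij}|\le2M$, equation (2) gives
$$S_4^\pi\le\frac{2M+n\max_{t\ge n_0}|H_t|}{2\gamma^2}+\frac{n\max_{t\ge n_0}G_t^2}{\gamma\bar d}.$$

The rows of $(h_{ij})$ sum to zero. Averaging over an index that appears only once shows that $\mathbb E_\pi h_{12}h_{13}$ and $\mathbb E_\pi h_{12}h_{33}$ are $O(M^2/n)$. In the same way,
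$$\mathbb E_\pi h_{12}h_{34}=-\frac{\mathbb E_\pi h_{12}(h_{31}+h_{32}+h_{33})}{n-3}=O(M^2/n^2).$$
Expanding the square yields $\mathbb E_\pi H_t^2=O(M^2/t^2)$. The variance formula for sampling without replacement gives $\mathbb E_\pi G_t^2\le(tn)^{-1}\sum_i\bar d_i^2\le M\bar d/t$.

Both $H_t$ and $G_t$ are U-statistics of an exchangeable sequence, so they are reverse martingales. Doob's $L^2$ inequality and $n_0\ge\gamma n$ prove (a).

**(b)** By (a) and Markov's inequality, the permutation p-value is at most $CM/S_4$. It suffices to show that $n|\widetilde T_1(\tau)|+nL(\tau)^2\to\infty$ in probability.

Write $\hat\nu_\tau=\nu+\varepsilon$, where $\varepsilon=\sum_ic_ie_i$ and $|c_i|\le1/(\gamma n)$. The variables $D(e_i,e_j)$ are bounded by $2M$, and those with $i<j$ are centered and uncorrelated. Hence $D_\varepsilon=O_p(1/n)$, uniformly in $F_0,F_1$. Expanding $L(\tau)$ in the same way, we obtain
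$$\widetilde T_1(\tau)=\theta-D(\nu,\varepsilon)+O_p(n^{-1}),\qquad L(\tau)=\beta+O_p(n^{-1/2}).$$
Let $V_k$ be the variance of $U_\nu$ under $F_k$. Then $D(\nu,\varepsilon)$ is a sum of independent centered terms, each bounded by $2M/(\gamma n)$. Its variance is $\sigma_n^2=V_0/\tau+V_1/(n-\tau)$. By passing to subsequences, it is enough to treat three cases.

*Case 1: $n\sigma_n\to\infty$.* By the Berry–Esseen theorem, for every fixed $B$ and whatever the value of $\theta$,
$$\mathbb P\big(|\theta-D(\nu,\varepsilon)|\le B/n\big)\le C(B+M)/(n\sigma_n)\to0.$$
Thus $n|\widetilde T_1(\tau)|\to\infty$ in probability.

*Case 2: $n\sigma_n$ is bounded and $n|\theta|\to\infty$.* Then $n\widetilde T_1(\tau)=n\theta+O_p(1)$, and the same conclusion holds.

*Case 3: $n\sigma_n$ and $n|\theta|$ are both bounded.* The means of $U_\nu$ under $F_0$ and $F_1$ differ by $D_\nu=-2\theta$, so
$$\Gamma^2=\beta^2+sV_0+(1-s)V_1+4s(1-s)\theta^2=\beta^2+O(1/n).$$
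The hypothesis forces $n\beta^2\to\infty$, and hence $nL(\tau)^2\to\infty$ in probability. ∎

### A.4 Proof of Theorem 4.2

Since $F_0\ne F_1$, the measure $m$ is not a point mass, so $D_m>0$. By definition, $\Delta^2=\|\nu\|_m^2\ge0$. If $\Delta=0$, Lemma A.2(ii) gives $U_\nu\equiv0$. Conversely, an invisible change has $\theta=\beta=0$. This proves the first claim.

For the tail bound, assume $\Delta>0$ and $r\le n$. From $F_k\le m/\gamma$ we get $\int U_m\,dF_k\le D_m/\gamma$. The formula for $\|\delta_x\|_m$ then gives
$$\Delta\le\frac{2\sqrt{D_m}}\gamma,\qquad \mathbb E\|e_i\|_m^2\le\frac M\gamma,\qquad \|e_i\|_m\le\frac{2M}{\sqrt{D_m}}\le\frac{4M}{\gamma\Delta}.$$
Set $\eta=\gamma^3/60$ and $q=\lceil\gamma r\rceil$, so that $q\le\min(r,\tau,n-\tau)$. Let $\Omega$ be the event that $\|\bar e_J\|_m\le\eta\Delta$ for all intervals $J=(\tau,\tau+k]$ and $J=(\tau-k,\tau]$ with $k\ge q$. By Lemma A.1,
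$$\mathbb P(\Omega^c)\le8\exp\{-\gamma^2\eta^2r\Delta^2/(8M)\}.$$
It remains to show that $|\hat\tau-\tau|<r$ on $\Omega$.

On $\Omega$ we have $\|\widehat F-m\|_m\le\eta\Delta\le\sqrt{D_m}/20$, so Lemma A.2(iii) applies with $m'=\widehat F$. We also have $\|\hat\nu_\tau\|_m\ge\Delta/2$. Evaluating the score at $\tau$ gives
$$V:=\sqrt{S_5}\ge\gamma\sqrt n\,\Delta/6 .$$
Suppose $t=\hat\tau\ge\tau+r$. Apply (4) with $z_i=\delta_{y_i}$, the seminorm $\|\cdot\|_{\widehat F}$, $a=\tau$ and $b=\ell=n$. All observations after $\tau$ have the same law, so
$$\|\bar e_{(\tau,t]}-\bar e_{(t,n]}\|_{\widehat F}\ge\gamma^2\Delta/6 .$$
On the other hand, $\|\bar e_{(\tau,t]}\|_m\le\eta\Delta$. Subtracting the sums over $(\tau,n]$ and $(\tau,t]$, and using $n-t\ge\gamma n$, gives $\|\bar e_{(t,n]}\|_m\le2\eta\Delta/\gamma$. The left side is therefore at most $9\eta\Delta/\gamma<\gamma^2\Delta/6$, a contradiction. The case $\hat\tau\le\tau-r$ is symmetric. ∎

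### A.5 Proof of Theorem 4.3

Take a set of $p$ points whose distance matrix has at least two positive eigenvalues. Let $m,\nu$ be given by Lemma A.4, with $\nu$ scaled so that $m\pm\nu>0$. Under $\mathbb P_j$, let
$$F_0=m+(1-r_j)\nu,\qquad F_1=m-r_j\nu,\qquad \tau=\lceil nr_j\rceil .$$
These changes are balanced. They are visible because $D\nu\ne0$ and both distributions charge all $p$ points. Choose $\epsilon_0$ so that the intervals $I_j=[r_j-\epsilon_0,r_j+\epsilon_0]$ are disjoint subsets of $(\rho_0,\rho_1)$, and put $J_j=\{t:t/n\in I_j\}$.

**Step 1: two coordinates.** Let $N_t=\sum_{i\le t}\delta_{y_i}$ and $C_t=N_t-(t/n)N_n$, and define
$$Z_t=n^{-3/2}\big(C_t^\top DC_t,\ N_n^\top DC_t\big)\in\mathbb R^2 .$$
The three sums are $N_t^\top D(N_n-N_t)$, $N_t^\top DN_t$ and $(N_n-N_t)^\top D(N_n-N_t)$. Substituting $N_t=(t/n)N_n+C_t$ shows that they are affine in $Z_t$, with coefficients that depend only on $n,t,N_n$. So on $\{N_n=k\}$ the score is $\psi_k(t,Z_t)$, where $\psi_k(t,\cdot)$ is quasi-convex on $\mathbb R^2$ and is the same under both alternatives.

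For $j\in\{1,2\}$ and $\sigma\in\{\pm1\}^2$, define the event
$$\mathcal E_{j,\sigma}=\{Z_t\in[-1,1]^2\text{ for all }t\in J_j\}\cap\{\sigma_1Z_{t,1}>1,\ \sigma_2Z_{t,2}>1\text{ for all }t\in J_{3-j}\}.$$

**Step 2: every score has a bad event.** We claim that for each $k$ there are $j=j(k)$ and $\sigma=\sigma(k)$ such that $\hat\tau\notin J_j$ on $\mathcal E_{j,\sigma}\cap\{N_n=k\}$.

A quasi-convex function attains its maximum over a square at a corner. So $\psi_k$ has a maximizer $(t',z')$ over $(J_1\cup J_2)\times[-1,1]^2$. Choose one with $t'$ smallest, and let $j$ be such that $t'\in J_{3-j}$.

The set $\{z:\psi_k(t',z)<\psi_k(t',z')\}$ is convex and does not contain $z'$. It therefore lies in a half-plane $\{z:u^\top(z-z')\le0\}$ with $u\ne0$. Choose $\sigma$ so that $\sigma_iu_i=|u_i|$ for $i=1,2$. On $\mathcal E_{j,\sigma}$ we have $u^\top(Z_{t'}-z')>0$, and so
$$\psi_k(t',Z_{t'})\ge\psi_k(t',z')\ge\psi_k(t,Z_t)\qquad\text{for all }t\in J_j .$$
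The second inequality is strict when $t<t'$. Thus the smallest maximizer of the score is not in $J_j$.

**Step 3: all these events are likely enough.** We show that there are $\eta,c'>0$ such that, for all large $n$, all $j,\sigma$, and all count vectors $k$ with $|k-nm|\le\eta\sqrt n$,
$$\mathbb P_j(\mathcal E_{j,\sigma},\,N_n=k)\ge c'n^{-(p-1)/2}. \tag{5}$$

Work under $\mathbb P_j$, and put
$$W_t=\frac{N_t-\mathbb EN_t}{\sqrt n},\qquad B_t=W_t-\frac tnW_n,\qquad Y=\frac{N_n-nm}{\sqrt n}.$$
Since $\mathbb EN_n=nm+(\tau-nr_j)\nu$, we have $W_n=Y+O(n^{-1/2})$. Moreover, $C_t=n\xi_t\nu+\sqrt nB_t$, where
$$\xi_t=\min(t,\tau)\{n-\max(t,\tau)\}/n^2\in[\gamma^2,1]\qquad(n_0\le t\le n_1).$$
The relations $\nu^\top D\nu=m^\top D\nu=0$ remove the leading terms of $Z_t$, which leaves
$$\begin{aligned}Z_{t,1}&=2\xi_t\,\nu^\top DB_t+n^{-1/2}B_t^\top DB_t,\\ Z_{t,2}&=m^\top DB_t+\xi_t\,\nu^\top DY+n^{-1/2}Y^\top DB_t .\end{aligned} \tag{6}$$

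By linear independence, there is $g\in\mathbf 1^\perp$ with $\nu^\top Dg=\sigma_1/\gamma^2$ and $m^\top Dg=2\sigma_2$. Fix a continuous path $f:[0,1]\to\mathbf 1^\perp$ with $f(0)=0$, $f=0$ on $I_j$, and $f=g$ on $I_{3-j}$. Let
$$\mathcal T=\Big\{\max_{t\le n_1}|W_t-f(t/n)|<\eta\Big\}.$$
On $\mathcal T\cap\{N_n=k\}$ we have $|Y|\le\eta$ and, for large $n$, $|B_t-f(t/n)|\le3\eta$ for all $t\le n_1$. By (6), uniformly in $n_0\le t\le n_1$,
$$Z_t=\big(2\xi_t\,\nu^\top Df(t/n),\ m^\top Df(t/n)\big)+O(\eta)+O(n^{-1/2}).$$
There are only eight pairs $(j,\sigma)$. We can therefore fix one $\eta$ such that $\mathcal T\cap\{N_n=k\}\subset\mathcal E_{j,\sigma}$ for all of them and all large $n$.

By Donsker's theorem in each phase, the interpolated process $W$ converges to a continuous Gaussian process with independent increments. Its covariance is nondegenerate on $\mathbf 1^\perp$ in both phases, because $F_0,F_1>0$. Its support thus contains every continuous path in $\mathbf 1^\perp$ that starts at zero. Hence $\liminf_n\mathbb P_j(\mathcal T)>0$.

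The event $\mathcal T$ depends only on $y_1,\dots,y_{n_1}$. Given these observations, $N_n=k$ holds when an independent $\mathrm{Multinomial}(n-n_1,F_1)$ vector equals $k-N_{n_1}$. On $\mathcal T$, this value has the correct total and lies within $O(\sqrt n)$ of the mean. By Stirling's formula, its probability is at least a constant times $n^{-(p-1)/2}$. This proves (5).

**Step 4: summation.** The number of count vectors with $|k-nm|\le\eta\sqrt n$ is at least a constant times $n^{(p-1)/2}$. Summing over them, Steps 2 and 3 give
$$\mathbb P_1(\hat\tau\notin J_1)+\mathbb P_2(\hat\tau\notin J_2)\ge\sum_k\mathbb P_{j(k)}\big(\mathcal E_{j(k),\sigma(k)},\,N_n=k\big)\ge c .$$
None of the constants depends on the scan. ∎

### A.6 Proofs of Theorem 4.4 and Corollary 4.1

**(a) ⇔ (b).** Lemma A.2(i) gives (b), the case $D_F=0$ being trivial. Conversely, let $m$ be uniform on a finite set of at least two points, and let $\nu$ be a vector on this set with $D(m,\nu)=0$. For small $\epsilon$, the measure $m+\epsilon\nu$ is positive. Since (b) is homogeneous, it gives $D_m^2\ge D_m(D_m+\epsilon^2D_\nu)$. So $D$ is negative semidefinite on a hyperplane, which implies (a).

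**(a) ⇔ (c).** Substitute $c_x=\nu_x\,d(x,o)$ in the definition of negative type. Condition (c) at $o$ then says that $D_\nu\le0$ for every finitely supported $\nu$ with $D(\delta_o,\nu)=0$. An atom of $\nu$ at $o$ affects neither quantity. So (c) at one point makes $D$ negative semidefinite on a hyperplane, which gives (a).

Conversely, suppose $D(\delta_o,\nu)=0$ and $D_\nu>0$, and take $x\ne o$. The Gram matrix of $\nu,\delta_o,\delta_x$ under $D$ has a positive diagonal entry and determinant $-D_\nu\,d(o,x)^2<0$. It therefore has two positive eigenvalues, and (a) fails.

**(a) ⇔ (d).** A balanced change has $\theta=\beta=0$. Under (a), this gives $\|\nu\|_m=0$, and hence $U_\nu\equiv0$ by Lemma A.2(ii). If (a) fails, Section A.5 constructs a visible balanced change.

**(a) ⇒ (f) ⇒ (e) ⇒ (a).** For a fixed visible change, $\Delta$ has a positive limit as $s\to\rho^*$, so Theorem 4.2 gives (f). Since $S_5$ is a convex scan, (f) gives (e). Theorem 4.3 shows that (e) implies (a).

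For the corollary, if no change is balanced, then (d) holds and $F\mapsto U_F$ is injective. Conversely, under (a), a balanced pair has $U_F\equiv U_G$, so injectivity gives $F=G$. ∎

### A.7 Proof of Theorem 4.5

For a finitely supported probability measure $m$ with $D_m>0$, put
$$d_m(x,y)=d(x,y)+\frac{\{U_m(x)-U_m(y)\}^2}{2D_m}.$$
If $\nu$ is finitely supported and has mass zero, then
$$\iint d_m\,d\nu\,d\nu=D_\nu-D(m,\nu)^2/D_m\le0$$
by the finite case of Lemma A.2(i). So $d_m$ has negative type. The triangle inequality gives
$$|U_m(x)-U_m(y)|\le d(x,y),\qquad U_m(x)\ge D_m/2. \tag{7}$$

If $R=\infty$, take $m$ uniform on two points whose distance tends to infinity. Then $D_m\to\infty$, so $d_m\to d$ pointwise by (7), and $d$ has negative type.

If $R<\infty$, let $D^*$ be the supremum of $D_m$ over finitely supported probability measures, so that $R/2\le D^*\le R$. Choose $m$ with $D_m\ge D^*-\epsilon^2$. Comparison with $(1-\epsilon)m+\epsilon\delta_x$ gives, for every $x$,
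$$(1-\epsilon)^2D_m+2\epsilon(1-\epsilon)U_m(x)\le D^* .$$
Hence $\sup U_m\le D^*+O(\epsilon)$. By (7), the oscillation of $U_m$ is at most $D^*/2+O(\epsilon)$, and therefore
$$d\le d_m\le d\left(1+\frac{\min\{D^*/2+O(\epsilon),\ d\}}{2D_m}\right).$$
By Tychonoff's theorem, these functions have a pointwise cluster point $\tilde d$ as $\epsilon\to0$. It has negative type and satisfies the stated bounds.

For sharpness, suppose $d\le\tilde d\le\kappa d$ on the book graph, where $\tilde d$ has negative type. Apply the negative type inequality for $\tilde d$ to the two distributions in (1). This gives $2\kappa\ge\frac12+2-\frac2N$, that is, $\kappa\ge\frac54-\frac1N$. Now let $N\to\infty$. ∎

### A.8 Proof of Theorem 4.6

Let $m=\sum_k(\rho_{k+1}^*-\rho_k^*)F_k$. If $D_m=0$, then $K=0$ and all scores vanish. Otherwise $\|\widehat F-m\|_m\to0$ in probability. By Lemma A.2(iii), we may assume that $\|\cdot\|:=\|\cdot\|_{\widehat F}$ is within a factor $3$ of $\|\cdot\|_m$. Then $\|\delta_x\|\le C$ for all $x$, and $\|F_k-F_{k-1}\|\ge c$ for all $k$. Also,
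$$R^{l,r}(t)=\frac{(t-l)(r-t)}{r-l}\big\|\widehat F_{(l,t]}-\widehat F_{(t,r]}\big\|^2 .$$

Fix $\eta>0$ and an integer $q$. The positive constants $c,c_1,C$ below depend on neither. Consider the following two properties.

1. $\|\bar e_J\|\le C\sqrt{\log n/|J|}$ for every interval $J$.
2. $\|\bar e_J\|\le\eta$ for every interval $J=(a,b]$ of length at least $q$ such that $a$ or $b$ is a change point.

By Lemma A.1 and a union bound, both hold with probability at least $1-Ce^{-c_\eta q}-o(1)$, for some $c_\eta>0$. We work on this event, with $n$ large.

Consider a call $\mathrm{BS}(l,r)$ with $|l-\tau_i^*|<q$ and $|r-\tau_j^*|<q$, where $i<j$. The initial call has this form. Let $V^2=\max_tR^{l,r}(t)$, and let $C_t$ be the CUSUM of Lemma A.3 on $(l,r]$.

*Suppose $j=i+1$.* All but $2q$ observations in the segment have the same law. The square root of $R^{l,r}(t)$ is the norm of a combination of the $\delta_{y_u}$ whose coefficients sum to zero and are at most $1$ in absolute value. Its mean part is thus at most $Cq$. By property 1, its noise part is at most $C\sqrt{\log n}$. So $V^2\le b_n$, and the call stops.

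*Suppose $j>i+1$.* Apply (3) at $t=\tau_{i+1}^*$, with $a,b=t\mp\lfloor\epsilon n\rfloor$ for a small fixed $\epsilon$. The last term has norm at least $cn$, while every $\|C_u\|$ is at most $V\sqrt n$. Hence $V\ge c\sqrt n$, and the call splits.

Now let $t$ be the split point. Since $V^2\le C\min(t-l,r-t)$, it lies at distance at least $cn$ from both $l$ and $r$. If $t$ is a change point, its index therefore lies strictly between $i$ and $j$.

Otherwise, let $a<t<b$ be its nearest neighbors among $l$, $r$ and the change points. Then $b-a\ge cn$, and the observations in $(a,b]$ are identically distributed. By (4),
$$\|\bar e_{(a,t]}-\bar e_{(t,b]}\|\ge c_1 .$$
By property 1, the average over the longer of the two intervals is $o(1)$. The average over the shorter one thus has norm greater than $c_1/2$, and property 1 makes its length $O(\log n)$. Its outer endpoint is consequently a change point $\tau_k^*$ with $i<k<j$. Choosing $\eta=c_1/2$, property 2 gives $|t-\tau_k^*|<q$.

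In either case, both recursive calls have the assumed form. By induction, the algorithm records exactly one point within distance $q$ of each change point, and no others. Since $q$ can be taken arbitrarily large, the theorem follows. ∎
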